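\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbf A}
\newcommand{\bE}{\mathbf E}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bS}{\mathbf S}
\newcommand{\bT}{\mathbf T}
\newcommand{\bV}{\mathbf V}
\newcommand{\bW}{\mathbf W}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\be}{\mathbf e}
\newcommand{\bp}{\mathbf p}
\newcommand{\bx}{\mathbf x}
\newcommand{\Mh}{\mathbf M_{\mathrm h}}
\newcommand{\Mv}{\mathbf M_{\mathrm v}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
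\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\hB}{\hat{\mathcal B}}
\newcommand{\hC}{\hat{\mathcal C}}
\newcommand{\hK}{\hat{\mathcal K}}

\title{A Rank Argument for the Dominant-Subspace Reduction\\
of Linear Structured Parametric Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the realization theorem of Benner,
Goyal, and Pontes Duff. The theorem starts from matrices spanning the reachable
and observable subspaces of a linear structured parametric system. Under a rank
condition, it states that a projection computed from two singular value
decompositions preserves the transfer function, wherever the original and the
projected transfer functions are defined. Our proof is a rank count on a single
bordered matrix. It uses no splitting of the state space and no property of the
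singular vectors, and it needs only one of the two ranks. An example shows that
the projected system can be singular at every frequency, although the original
one is not. For the projection by singular vectors, the same count shows that
the projected equations are then still solvable and give the exact output.
\end{abstract}

\section{Introduction}
We study transfer functions
\begin{equation}\label{eq:system}
\bH(s,\bp)=\cC(s,\bp)\cK(s,\bp)^{-1}\cB(s,\bp),
\qquad
\cK(s,\bp)=\sum_{i=1}^{l}\kappa_i(s,\bp)\bA_i,
\end{equation}
of a frequency $s\in i\R$ and a parameter $\bp\in\Omega^d$. Here, the $\bA_i$
are constant $n\times n$ matrices, the $\kappa_i$ are scalar functions, and
$\cB$ and $\cC$ take values in $\C^{n\times m}$ and $\C^{q\times n}$. For
instance, a state delay $\tau$ leads to
$\cK(s)=s\bE-\bA-e^{-\tau s}\bA_\tau$, a sum of $l=3$ terms. It is customary to
require real coefficient matrices, meromorphic dependence on $s$, affine
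expansions of $\cB$ and $\cC$, and a strictly proper $\bH$. Our proofs need
none of these.

For first-order systems, the Loewner framework of Mayo and Antoulas \cite{MA}
removes redundant states by a singular value decomposition (SVD); see also the
tutorial \cite{ALI}. Schulze, Unger, Beattie, and Gugercin \cite{SUBG} carried
this framework over to structured interpolants. Antoulas \cite{A} showed that a
singular Loewner pencil can also be used directly, through a generalized
inverse. A brief proof of the latter fact is given in
\cite[Lemma~2.1]{ZGA}; it relies on interpolation matrices of rank $n$, so that
no state is unreachable or unobservable.

For the class \eqref{eq:system}, Benner, Goyal, and Pontes Duff
\cite[Theorem~3.5]{BGP} showed that unreachable and unobservable states can be
removed in a single projection without changing $\bH$. This is the main result
of \cite{BGP}. It underlies their model reduction algorithm DROP, on which
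\cite{GPB,RGPB} build. Their proof, the only one we know for this class,
completes both projection matrices by complementary blocks. It then deduces
from two SVDs that three blocks of the transformed $\cK$ vanish, identifies the
leading blocks of $\cK^{-1}\cB$ and $\cC\cK^{-1}$ in the new coordinates, and
multiplies out.

We replace these steps by one observation: the projected system matrices and
the \emph{original} transfer function are the four blocks of a matrix whose
rank is at most the projected order. The identity
$\bH=(\cC\cK^{-1})\cK(\cK^{-1}\cB)$, which supplies one of the blocks, is
already used in \cite{BGP}. The principle that a border which does not raise
the rank has a vanishing Schur complement is classical. It is a case of
Guttman's rank formula \cite{G}, and is closely related to Wedderburn's rank
reduction \cite{CFG}; see \cite{MS} for singular blocks. What we contribute is
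its use for \eqref{eq:system}. The proofs below invoke none of the cited
results.

Section~\ref{sec:prelim} recalls the construction of \cite{BGP}.
Section~\ref{sec:main} contains the proof, followed by a supplement on the
points where the projected system is singular. Section~\ref{sec:example} shows
that such points occur. We use the following notation.
\begin{itemize}
\item $\bV^T$, $\overline{\bV}$, and $\bV^*$ are the transpose, the conjugate,
and the conjugate transpose of $\bV$, and $\be_j$ is the $j$th unit vector.
\item $\cD$ is the set of all $(s,\bp)\in i\R\times\Omega^d$ at which
\eqref{eq:system} is defined, i.e., $\kappa_i$, $\cB$, and $\cC$ are finite and
$\cK$ is invertible.
\item The argument $(s,\bp)$ is omitted when it is fixed.
\end{itemize}

\section{Preliminary Work}\label{sec:prelim}
Following \cite{BGP}, the reachable subspace $\cV_R$ is the span of the columns
of $\cK^{-1}\cB$ over all points of $\cD$. Likewise, the observable subspace
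$\cW_O$ is the span of the columns of $(\cC\cK^{-1})^T$. Let $\bV$ and $\bW$ be
constant matrices with
\begin{equation}\label{eq:ranges}
\cV_R\subseteq\range(\bV),\qquad \cW_O\subseteq\range(\bW).
\end{equation}
Their columns may be linearly dependent. In \cite{BGP}, they consist of samples
of $\cK^{-1}\cB$ and $(\cC\cK^{-1})^T$, and equality is assumed in
\eqref{eq:ranges}. We set
\[
\Mh=\begin{bmatrix}\bW^T\bA_1\bV&\cdots&\bW^T\bA_l\bV\end{bmatrix},
\qquad
\Mv=\begin{bmatrix}\bW^T\bA_1\bV\\ \vdots\\ \bW^T\bA_l\bV\end{bmatrix}.
\]
Two matrices $\bV_1$ and $\bW_1$ with $r$ columns each determine projection
matrices $\bV_p=\bV\bV_1$ and $\bW_p=\bW\bW_1$, and hence a structured system
of order $r$:
\begin{equation}\label{eq:reduced}
\hK=\bW_p^T\cK\bV_p,\qquad \hB=\bW_p^T\cB,\qquad \hC=\cC\bV_p.
\end{equation}
The construction in \cite{BGP} assumes
\begin{equation}\label{eq:rank}
\rank\Mh=\rank\Mv=r
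\end{equation}
and takes $\bW_1$ and $\bV_1$ from the compact SVDs
\begin{equation}\label{eq:svd}
\Mh=\overline{\bW}_1\Sigma_{\mathrm h}\tilde{\bV}^*,\qquad
\Mv=\tilde{\bW}\Sigma_{\mathrm v}\bV_1^*.
\end{equation}
(There, the SVDs are written with plain transposes, which is the same for real
data. Theorem~\ref{thm:main} holds wherever the conjugates are placed.)

Theorem~3.5 of \cite{BGP} asserts that then $\hC\hK^{-1}\hB=\cC\cK^{-1}\cB$ at
all frequencies and parameters. This formula, like its proof in \cite{BGP},
presupposes that both inverses exist at the point in question. We state this
explicitly, since invertibility of $\hK$ does not follow from the other
hypotheses; see Section~\ref{sec:example}.

\section{Simultaneous Reduction by a Rank Count}\label{sec:main}

\subsection{The Realization Theorem}
The next result contains \cite[Theorem~3.5]{BGP} as the special case
\eqref{eq:rank}--\eqref{eq:svd}.

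\begin{theorem}\label{thm:main}
Assume \eqref{eq:ranges}, and let $\Mh$ or $\Mv$ have rank at most $r$. Then,
for arbitrary $\bV_1$ and $\bW_1$ with $r$ columns, the system
\eqref{eq:reduced} satisfies
\[
\hC(s,\bp)\hK(s,\bp)^{-1}\hB(s,\bp)=\bH(s,\bp)
\]
at every $(s,\bp)\in\cD$ at which $\hK(s,\bp)$ is invertible.
\end{theorem}

\begin{proof}
The matrix $\bW^T\cK\bV=\sum_i\kappa_i\bW^T\bA_i\bV$ has its columns in the
column space of $\Mh$ and its rows in the row space of $\Mv$, so its rank is at
most $r$. By \eqref{eq:ranges}, there are matrices $\bS$ and $\bT$ such that
\begin{equation}\label{eq:border}
\begin{bmatrix}\hK&\hB\\ \hC&\bH\end{bmatrix}
=\underbrace{\begin{bmatrix}\bW_p^T\\ \cC\cK^{-1}\end{bmatrix}}_{=\,\bS\bW^T}
\,\cK\,
\underbrace{\begin{bmatrix}\bV_p&\cK^{-1}\cB\end{bmatrix}}_{=\,\bV\bT}.
\end{equation}
Thus, the left-hand side also has rank at most $r$. Its first $r$ columns are
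independent, as $\hK$ is invertible, so they span the others. That is,
$\hB=\hK\bZ$ and $\bH=\hC\bZ$ for some $\bZ$, whence $\bH=\hC\hK^{-1}\hB$.
\end{proof}

This is the whole proof. It shows that exactness is due to the rank bound, and
not to the singular vectors: any other choice of $\bV_1$ and $\bW_1$ is exact
wherever it makes $\hK$ invertible. For first-order systems, such freedom of
choice is familiar from the Loewner framework \cite{ALI}.

\begin{remark}\label{rem:order}
The matrices $\Mh$ and $\Mv$ serve only to bound $\rank(\bW^T\cK\bV)$. Hence,
under \eqref{eq:ranges} alone, the conclusion of Theorem~\ref{thm:main} holds
with $r$ replaced by $\rho=\max_{\cD}\rank(\bW^T\cK\bV)$. This number can be
smaller than both ranks in \eqref{eq:rank}.
\end{remark}

\subsection{Note on Singular Points}
Where $\hK$ is singular, the expression $\hC\hK^{-1}\hB$ has no meaning, but
one can still try to solve $\hK\bZ=\hB$ and form the output $\hC\bZ$. For the
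choice \eqref{eq:svd}, the identity \eqref{eq:border} settles this case as
well. The result goes beyond \cite[Theorem~3.5]{BGP} and is a structured
counterpart of the generalized-inverse formula in \cite{A,ZGA}.

\begin{theorem}\label{thm:singular}
Assume \eqref{eq:ranges} and \eqref{eq:rank}, and take $\bV_1$ and $\bW_1$ from
\eqref{eq:svd}. Then, at every point of $\cD$, the equation $\hK\bZ=\hB$ is
solvable, and each solution satisfies $\hC\bZ=\bH$.
\end{theorem}

\begin{proof}
By \eqref{eq:svd}, we have $\overline{\bW}_1\bW_1^T\Mh=\Mh$ and
$\Mv\bV_1\bV_1^*=\Mv$. Reading these equations block by block gives
\[
\bW^T\cK\bV=\overline{\bW}_1\bW_1^T(\bW^T\cK\bV)\bV_1\bV_1^*
=\overline{\bW}_1\hK\bV_1^*.
\]
The identity \eqref{eq:border} holds at every point of $\cD$, so the bordered
matrix has the same rank as its block $\hK$. Therefore, its first block column
spans its column space, which makes $\hK\bZ=\hB$ solvable. Its first block row
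spans its row space, so $\hC=\bY\hK$ and $\bH=\bY\hB$ for some $\bY$. For each
solution $\bZ$, we obtain $\hC\bZ=\bY\hK\bZ=\bY\hB=\bH$.
\end{proof}

In particular, under these hypotheses, $\bH=\hC\hK^{+}\hB$ on all of $\cD$,
where $\hK^{+}$ is the Moore--Penrose inverse.

\section{An Illustrative Example}\label{sec:example}
We now show that $\hK$ can be singular everywhere under the hypotheses of
\cite{BGP}. Write $t=s+1$, and let
\[
\cK(s)=t\bA_1+\bA_2=
\begin{bmatrix}t&1&0&0\\0&t&0&0\\0&0&t&1\\0&0&0&t\end{bmatrix},
\qquad
\bx(s)=\begin{bmatrix}t^{-1}\\t^{-2}\\t^{-3}\end{bmatrix},
\qquad
\begin{aligned}
\bV&=\begin{bmatrix}\be_1&\be_2&\be_4\end{bmatrix},\\
\bW&=\begin{bmatrix}\be_1&\be_3&\be_4\end{bmatrix}.
\end{aligned}
\]
We define the real rational functions $\cB=\cK\bV\bx$ and
$\cC=\bx^T\bW^T\cK$. There is no parameter, and $\cD=i\R$. Since
$\cK^{-1}\cB=\bV\bx$ and $(\cC\cK^{-1})^T=\bW\bx$, and the entries of $\bx$ are
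linearly independent functions, \eqref{eq:ranges} holds with equality.
Furthermore,
\[
\bW^T\cK\bV
=t\begin{bmatrix}1&0&0\\0&0&0\\0&0&1\end{bmatrix}
+\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix}
=\begin{bmatrix}t&1&0\\0&0&1\\0&0&t\end{bmatrix},
\]
and $\bH=\bx^T\bW^T\cK\bV\bx=t^{-1}+t^{-3}+2t^{-5}$ is strictly proper.

The two constant matrices in this sum give rank $3$ both when placed side by
side and when stacked, so \eqref{eq:rank} holds with $r=3$. However,
$\bW^T\cK\bV$ has rank $2$ for every $s$. Replacing $\bV$ and $\bW$ by sample
matrices with the same ranges multiplies them on the right by matrices of full
row rank, which changes none of these ranks. Consequently, the $3\times3$
matrix $\hK(s)$ is singular for every $s$.

Nevertheless, by Theorem~\ref{thm:singular}, the projected equations return
$\bH(s)$ at every frequency. Moreover, Remark~\ref{rem:order} applies with
$\rho=2$. Indeed, $\bV_p=\bW_p=\begin{bmatrix}\be_1&\be_4\end{bmatrix}$ yields
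\[
\hC\hK^{-1}\hB
=\begin{bmatrix}1&2t^{-2}\end{bmatrix}(t\bI_2)^{-1}
\begin{bmatrix}1+t^{-2}\\t^{-2}\end{bmatrix}
=t^{-1}+t^{-3}+2t^{-5}=\bH.
\]

\section{Conclusions}
We have derived the realization theorem of \cite{BGP} from the rank of the
bordered matrix \eqref{eq:border}. The argument needs the inclusions
\eqref{eq:ranges}, one rank bound, and the existence of the two inverses that
appear in the statement. For the projection \eqref{eq:svd}, the inverse of
$\hK$ can be dispensed with by solving the projected equations instead. We have
not addressed minimality of structured realizations, which is the subject of a
separate conjecture in \cite{BGP}.

\end{document}
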